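# Comparing risk averse decision-makers in a one-armed bandit problem: a proof with one supporting line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a discounted one-armed bandit problem with finite optimal values, where the safe arm pays a constant reward, leaves the state unchanged, and is selected in case of a tie. Chancelier, De Lara and de Palma showed that, whenever a decision-maker selects the random arm, a less risk averse one in the same state selects it too. We prove their theorem in two short steps. First, the random arm is selected exactly when some strategy beats staying on the safe arm forever. Second, by one supporting line inequality, a strategy which does so for the more risk averse decision-maker does so for the other. The proof needs no Gittins index, stopping time, change of probability or value iteration.

**Key words:** bandit problem, risk aversion, supporting line, expected utility theory, road choice

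**Journal of Economic Literature Classification Numbers:** D81, D83

## 1 Introduction

The comparison of attitudes towards risk and the sequential design of experiments are both old subjects in decision theory. The theorem studied here lies where they meet, and our proof borrows one idea from each.

The first subject goes back to Pratt [12] and Yaari [13]. An individual is more risk averse than another when his utility is a concave increasing transformation of the other's. He then turns down every gamble that the other turns down in favor of a sure outcome. When the sure outcome is fixed, this behavior reduces to a linear inequality between the two utilities, each measured from that outcome. The diffidence theorem of Gollier and Kimball [10] makes systematic use of such inequalities.

The second subject includes the one-armed bandit problem of Bradt, Johnson and Karlin [5] and of Bellman [3], where a safe arm competes with an arm that must be tried in order to be known. Gittins [9] showed that discounted bandit problems are solved by comparing indices. A much more elementary fact is that the safe arm teaches nothing, so that it remains optimal once it is optimal (see [4, Chapter 5]).

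Chancelier, De Lara and de Palma [6] brought the two subjects together (see also [7, 8]). Their main theorem, Proposition 10 of [6], says that more risk aversion shrinks the set of states where the random arm is selected. They prove it by comparing Gittins indices.

Their road choice example conveys our argument. A commuter has a safe road and a random road. If the safe road is best today, it is best forever, so he takes the random road only when some plan of future trips beats the safe road forever. Such a plan is a gamble against a sure outcome. A less risk averse commuter can follow the same plan, and he accepts the gamble too. The safe road is therefore not best for him today. Both ideas are classical, and our contribution is the observation that they prove the theorem by themselves.

Section 2 states the problem, proves the theorem and derives its version for utility functions. Section 3 treats road choice. Section 4 compares the proof with earlier ones, and Section 5 concludes. The Appendix, which the main proof does not use, deals with ties and with Gittins indices.

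## 2 Risk aversion and the choice of an arm

### 2.1 Problem statement

Let $\mathbb{Z}$ be a measurable state space, $P$ a transition kernel on $\mathbb{Z}$, and $\rho\in[0,1[$ a discount factor. A *strategy* $v$ chooses at each period $t\ge 0$ an arm $v_t\in\{S,R\}$, as a measurable function of the states $z_0,\dots,z_t$. Under the random arm $R$, the state $z_{t+1}$ is drawn from $P(z_t,\cdot)$. Under the safe arm $S$, we have $z_{t+1}=z_t$. We write $\mathbb{E}^v_z$ for the expectation when $z_0=z$ and $v$ is followed.

Two decision-makers $i\in\{M,L\}$ (more and less risk averse) share these data and differ in their rewards. Decision-maker $i$ receives a constant $\Psi^i_S\in\mathbb{R}$ from arm $S$ and $\Psi^i_R(z_t)$ from arm $R$, where $\Psi^i_R:\mathbb{Z}\to\mathbb{R}$ is measurable. He maximizes his expected discounted reward. Subtracting the constant $\Psi_S^i/(1-\rho)$ earned by staying on $S$ forever, he equivalently maximizes the *gain*

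$$J^i(z,v)\overset{\text{def}}{=}\mathbb{E}^v_z\Big[\sum_{t=0}^{+\infty}\rho^t\,\mathbf{1}_{\{v_t=R\}}\big(\Psi^i_R(z_t)-\Psi^i_S\big)\Big].\tag{1}$$

Throughout, and as is implicit in [6], the problems are assumed to be well posed: these expectations exist, and the optimal gain

$$W^i(z)\overset{\text{def}}{=}\sup_v J^i(z,v)$$

is finite. Bounded rewards are enough for this, but are not required. A gain may equal $-\infty$, with the convention $0\cdot(-\infty)=0$.

An arm is *optimal* for $i$ in state $z$ if the supremum of $J^i(z,v)$ over the strategies starting with this arm equals $W^i(z)$. Decision-maker $i$ *selects* $S$ when $S$ is optimal, and $R$ otherwise. Ties thus go to the safe arm, as in [6, Paragraph 2.4 and Section 4].

### 2.2 Comparison of two decision-makers

The following is Proposition 10 of [6]. As there, *increasing* means nondecreasing.

**Proposition 1**

*Suppose that, for some concave increasing function $\varphi:\mathbb{R}\to\mathbb{R}$,*

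$$\Psi^M_S\ge\varphi(\Psi^L_S)\qquad\text{and}\qquad\Psi^M_R(y)\le\varphi(\Psi^L_R(y))\quad\forall y\in\mathbb{Z}.\tag{2}$$

*Then $L$ selects the random arm in every state in which $M$ selects it.*

**Proof.** Fix a state $z$.

1. *Decision-maker $i$ selects $R$ if and only if $J^i(z,v)>0$ for some strategy $v$.*

   Staying on $S$ forever has gain $0$, so $W^i(z)\ge0$. A strategy starting with $S$ gains nothing at period $0$, leaves the state at $z$, and may continue with any strategy. The supremum of the gains of such strategies is therefore $\rho W^i(z)$. Hence $S$ is optimal if and only if $\rho W^i(z)=W^i(z)$, that is, $W^i(z)=0$. So $R$ is selected if and only if $W^i(z)>0$.

2. *If $J^M(z,v)>0$, then $J^L(z,v)>0$.*

   Let $c\ge0$ be the right derivative of $\varphi$ at $\Psi^L_S$. Being concave, $\varphi$ lies below its supporting line of slope $c$ at this point. With Eq. (2), this gives

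   $$\Psi^M_R(y)-\Psi^M_S\;\le\;\varphi(\Psi^L_R(y))-\varphi(\Psi^L_S)\;\le\;c\,\big(\Psi^L_R(y)-\Psi^L_S\big)\quad\forall y\in\mathbb{Z}.$$

   The expectation $\mathbb{E}^v_z$ in Eq. (1) is the same for both decision-makers, so

   $$J^M(z,v)\le c\,J^L(z,v).\tag{3}$$

   Since $c\ge 0$, a positive left-hand side forces $J^L(z,v)>0$.

If $M$ selects $R$, some strategy has a positive gain for $M$, hence for $L$, and so $L$ selects $R$. □

Hypothesis (2) served only to produce a constant $c\ge0$ such that

$$\Psi^M_R(y)-\Psi^M_S\le c\,\big(\Psi^L_R(y)-\Psi^L_S\big)\quad\forall y\in\mathbb{Z}.\tag{4}$$

The conclusion of Proposition 1 thus holds under Eq. (4) alone.

### 2.3 Utility functions and learning

Suppose now that arm $S$ pays $x_S\in\mathbb{R}$, while arm $R$, when selected at period $t$, pays and reveals $X_{t+1}$. The draws $X_1,X_2,\dots$ are independent with an unknown common law $\nu$, on which both decision-makers hold the prior $\pi_0$. The state is the posterior law $\pi$ of $\nu$. The kernel $P$ is Bayesian updating, which does not involve preferences. For strictly increasing concave utility functions $U^M$ and $U^L$ on $\mathbb{R}$, the rewards, assumed finite, are

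$$\Psi^i_S=U^i(x_S)\qquad\text{and}\qquad\Psi^i_R(\pi)=\int\pi(d\nu)\int\nu(dx)\,U^i(x).$$

We say that $M$ is *more risk averse* than $L$ if $U^M=\varphi\circ U^L$, with $\varphi$ concave and strictly increasing on the range of $U^L$. The next two statements are Proposition 1 and Corollary 2 of [6].

**Proposition 2**

*Let $M$ be more risk averse than $L$, and let them share the prior and face the same draws. If $M$ selects $R$ at periods $0,\dots,t$, then $L$ selects $R$ at these periods too.*

**Proof.** The point $U^L(x_S)$ is interior to the range of $U^L$, so $\varphi$ has a supporting line there, of slope $c\ge0$. This means that

$$U^M(x)-U^M(x_S)\le c\,\big(U^L(x)-U^L(x_S)\big)\quad\forall x\in\mathbb{R}.$$

Integration against $\pi(d\nu)\nu(dx)$ gives Eq. (4). Hence $L$ selects $R$ at every posterior at which $M$ does. The two posteriors agree at period $0$, and still agree after any period at which both select $R$. The claim follows by induction on $t$. □

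Once $M$ selects $S$, his state no longer moves and he selects $S$ forever. We deduce the following.

**Corollary 3**

*Under the assumptions of Proposition 2, $M$ spends no more periods on arm $R$ than $L$ does. This holds for every sequence of draws, and hence in the mean.*

## 3 An application to road choice

In the model of [6], the safe road takes time $x_S$. The random road takes one of the times $x_1<\dots<x_n$ with unknown probabilities, and $x_1<x_S<x_n$. A *locally informed* driver observes the random road only on the days when he uses it. His state is his posterior $\pi$ on the unknown probabilities, and we write $[\pi]_k$ for the posterior mean of the probability of $x_k$. His utility $V^i$ is a strictly decreasing concave function of travel time, and

$$\Psi^i_S=V^i(x_S)\qquad\text{and}\qquad\Psi^i_R(\pi)=\sum_{k=1}^n[\pi]_k\,V^i(x_k).$$

These rewards are bounded, so the problem is well posed. We recover Proposition 7 of [6].

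**Proposition 4**

*Let two locally informed drivers share the prior and the discount factor, and face the same travel times. Suppose that $V^M=\varphi\circ V^L$ with $\varphi$ concave and strictly increasing. Then $L$ takes the random road on every day on which $M$ takes it. In particular, his mean number of days on that road is at least that of $M$.*

**Proof.** Since $V^L(x_n)<V^L(x_S)<V^L(x_1)$, the function $\varphi$ has a supporting line at $V^L(x_S)$, of slope $c\ge 0$. Thus

$$V^M(x_k)-V^M(x_S)\le c\,\big(V^L(x_k)-V^L(x_S)\big),\qquad k=1,\dots,n.$$

Averaging with weights $[\pi]_k$ gives Eq. (4), and we conclude as in Proposition 2 and Corollary 3. □

## 4 A comparison of proofs

### 4.1 The proof by Gittins indices

The proof in [6] first invokes the index theorem, which expresses each decision through a supremum of ratios over stopping times. For each stopping time, it builds a new probability under which the ratio is the expectation of a time average. It applies Jensen's inequality twice, once over time and once under the new probability. Finally, it passes the supremum through $\varphi$ and removes $\varphi$ from both sides of an inequality.

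In Proposition 1, the scalar equation $\rho W=W$ replaces the index theorem. The supporting line replaces the remaining steps. Such a line also underlies Jensen's inequality, where it is drawn at a mean, which requires weights summing to one. We draw it once, at the safe reward. The resulting inequality (4) can be summed with any nonnegative weights, so nothing has to be normalized and the same $c$ serves for every strategy.

This comparison refers to the text of [6]. We have not examined the proofs in the later articles [7, 8] by the same authors.

### 4.2 Proofs by value iteration

Bäuerle and Rieder [2, Theorem 3.4] and Bäuerle and Popp [1, Theorem 7.1] prove a related comparison for stopping problems in which utility applies to the total payoff. They compare the successive value functions by induction, using Jensen's inequality at each step. Carried over to our setting, this method would need the Bellman recursion and a passage to the infinite horizon. Step 1 above uses the dynamic programming principle only for the safe arm, where it is immediate because the state does not move.

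## 5 Conclusion

The comparison theorem of [6] rests on two features of the safe arm. It freezes the state, so that under geometric discounting the decision depends only on whether some strategy has a positive gain. It also pays a constant reward, so that one supporting line compares the gains of the two decision-makers under all strategies.

We make no claim for models without these features. In a different bandit model, Keller, Novák and Willems [11] find that more risk aversion can make the risky arm more attractive.

## A Ties and indices

The proof in [6] is written with weak inequalities, and so also concerns states where both arms are optimal. Along the way, it gives an inequality between indices. Both points follow from Eq. (3).

### A.1 Ties in favor of the random arm

**Proposition 5**

*Suppose that Eq. (2) holds with $\varphi$ concave and strictly increasing. If $R$ is optimal for $M$ in state $z$, then it is optimal for $L$ in state $z$.*

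**Proof.** Let $Q^i$ be the supremum of $J^i(z,v)$ over the strategies starting with $R$. If $R$ is optimal, then $Q^i=W^i(z)\ge0$. If it is not, then $S$ is optimal, and $Q^i<W^i(z)=0$ by Step 1 of Proposition 1. Thus $R$ is optimal if and only if $Q^i\ge0$. Now $c\ge\varphi(\Psi^L_S+1)-\varphi(\Psi^L_S)>0$, and Eq. (3) gives $Q^M\le c\,Q^L$. □

Strict monotonicity cannot be dropped from this version. With $\varphi=0$, $\Psi^M_R=\Psi^M_S=\Psi^L_S=0$ and $\Psi^L_R=-1$, arm $R$ is optimal for $M$ and not for $L$.

### A.2 Comparison of Gittins indices

Fix a state $z$. For a stopping time $\tau\ge1$ of the chain with kernel $P$, let $v^\tau$ be the strategy which uses $R$ before $\tau$ and $S$ from $\tau$ on. The Gittins index of the random arm is

$$\mu^i_R(z)\overset{\text{def}}{=}\sup_{\tau\ge1}r^i(\tau),\qquad\text{where}\quad r^i(\tau)\overset{\text{def}}{=}\frac{\mathbb{E}^{v^\tau}_z\big[\sum_{t<\tau}\rho^t\,\Psi^i_R(z_t)\big]}{\mathbb{E}^{v^\tau}_z\big[\sum_{t<\tau}\rho^t\big]}.$$

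By Eq. (1),

$$J^i(z,v^\tau)=\big(r^i(\tau)-\Psi^i_S\big)\,\mathbb{E}^{v^\tau}_z\Big[\sum_{t<\tau}\rho^t\Big],\tag{5}$$

and the last factor is at least $1$. The index is therefore finite, lying between $r^i(1)=\Psi^i_R(z)$ and $\Psi^i_S+W^i(z)$.

**Proposition 6**

*Suppose that Eq. (2) holds with $\varphi$ concave and increasing. Then*

1. *$\mu^M_R(z)>\Psi^M_S$ implies $\mu^L_R(z)>\Psi^L_S$;*
2. *$\mu^M_R(z)\le\varphi(\mu^L_R(z))$.*

**Proof.**

1. By Eq. (5), $\mu^i_R(z)>\Psi^i_S$ if and only if $J^i(z,v^\tau)>0$ for some $\tau$. Apply Eq. (3).

2. The indices do not depend on the safe rewards. We may thus take $\Psi^L_S=\mu^L_R(z)$ and $\Psi^M_S=\varphi(\mu^L_R(z))$, which preserves Eq. (2). For every $\tau$, Eq. (5) then gives $J^L(z,v^\tau)\le0$. By Eq. (3), $J^M(z,v^\tau)\le0$, that is, $r^M(\tau)\le\varphi(\mu^L_R(z))$. □

The first assertion is the form that Proposition 1 takes when the selected arm is defined by the index rule.
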